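\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ps}{p^{\star}}
\newcommand{\pss}{p^{\star\star}}
\newcommand{\pis}{\pi^{\star}}
\newcommand{\piss}{\pi^{\star\star}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{A Stein Identity for Pairs of Functions\\ under $q$-Gaussian and Elliptical Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Stein identity for bounded-support $q$-Gaussians computes the covariance of a function $f$ with a linear function from the gradient of $f$ under an escort distribution. We remove the restriction that one of the two functions be linear. A theorem of Bobkov, G\"otze, and Houdr\'e rules out the direct analogue of the Gaussian covariance formula in dimension two or more. We show that a single correction suffices. The covariance of $f$ and $g$ equals the expected inner product of their gradients under a coupling of the first escort, minus an explicit constant times the expected product of their Laplacians under a coupling of the second escort. The formula also holds for heavy-tailed $q$-Gaussians with finite fourth moments. In dimension at least two, we prove that a two-term formula with finite signed measures exists exactly for elliptical laws with finite fourth moments, and that its escort form characterizes the $q$-Gaussian family. Applications include sharp covariance inequalities for convex functions and a variance bound for pathwise gradient estimators that is exact for cubic objectives.
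\end{abstract}

\section{Introduction}

Many gradient estimators in machine learning rest on Stein's identity \cite{stein}, which turns the covariance between a Gaussian vector $x\in\R^D$ and a function $f(x)$ into an expected gradient. Sklaviadis, M\"ollenhoff, Martins, Figueiredo, and Khan \cite[Theorem~1]{source} recently gave a version for a bounded-support $q$-Gaussian density $p$ with mean $\mu$ and covariance $C$:
\begin{equation}\label{eq:source}
\E_p[(x-\mu)f(x)] = C\,\E_{\ps}[\nabla f(x)],
\end{equation}
where $\ps\propto p^{2-q}$ is an \emph{escort} of $p$. This determines $\Cov_p(f,g)$ whenever $g$ is linear. Questions about the variance of an estimator, about concentration, or about the sign of a correlation involve two nonlinear functions.

For Gaussian $p$, such questions are answered by the covariance identity \cite{hpa,bgh}
\begin{equation}\label{eq:gauss}
\Cov_p(f,g)=\E\big[\nabla f(x)^\top C\,\nabla g(y)\big],\qquad
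y-\mu=\rho\,(x-\mu)+\sqrt{1-\rho^2}\,(x'-\mu).
\end{equation}
Here $x,x'\sim p$ and $\rho\sim\mathrm{Unif}(0,1)$ are independent, and $f,g$ are $C^1$ with square-integrable gradients. In view of \eqref{eq:source}, one might expect the same formula for $q$-Gaussians, with $x$ and $y$ both distributed as $\ps$. This is impossible. Bobkov, G\"otze, and Houdr\'e \cite{bgh} showed that for $D\ge2$ a representation of this kind forces $p$ to be Gaussian. Is there nevertheless an exact formula for two nonlinear functions, and can it be written with escorts?

In this paper we answer both questions affirmatively. Put $\Delta_Cf=\tr(C\nabla^2f)$. Our main result, Theorem~\ref{thm:main}, is the identity
\begin{equation}\label{eq:main}
\Cov_p(f,g)=\E_{\pis}\big[\nabla f(x)^\top C\,\nabla g(y)\big]
-\gamma\,\E_{\piss}\big[\Delta_Cf(x)\,\Delta_Cg(y)\big],
\quad
\gamma=\frac{1-q}{2(D+4)(1-q)+4}.
\end{equation}
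Both $\pis$ and $\piss$ are probability measures that do not depend on $f$ or $g$. The marginals of $\pis$ are $\ps$, and those of $\piss$ are the second escort $\pss\propto p^{3-2q}$. A linear $g$ gives \eqref{eq:source}, and at $q=1$ the correction disappears as in \eqref{eq:gauss}. We then extend \eqref{eq:main} to heavy tails (Theorem~\ref{thm:heavy}) and find all distributions that admit such a formula (Theorem~\ref{thm:char}). Since $\piss$ is positive, the correction has a known sign for convex functions, which leads to the inequalities in Section~\ref{sec:app}.

\section{$q$-Gaussians and Their Escorts}\label{sec:background}

A distribution $p$ is \emph{elliptical} with location $\mu$ and scale $\Sigma\succ0$ if it is the law of $\mu+\sqrt{\xi}\,\Sigma^{1/2}u$, where $u$ is uniform on the unit sphere and $\xi\ge0$ is independent of $u$ \cite{fang}. Suppose $0<\E\xi<\infty$. Then the covariance is $C=(\E\xi/D)\Sigma$, and the \emph{associated law} $\ps$ is the law of
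\begin{equation}\label{eq:assoc}
\mu+\sqrt{\xi^\star}\,\Sigma^{1/2}u^\star,
\qquad \Pr(\xi^\star\in dt)=t\Pr(\xi\in dt)/\E\xi,
\end{equation}
with $u^\star$ independent of $\xi^\star$ and uniform in the unit ball. If $p$ has finite fourth moments, we can repeat the construction and set $\pss=(\ps)^\star$. Write $s(x)=(x-\mu)^\top\Sigma^{-1}(x-\mu)$. When $p$ has a density $\eta(s(x))$, polar coordinates show that $\ps(x)\propto\int_{s(x)}^\infty\eta(t)\,dt$, which is the definition used in \cite{source}.

With $m=1/(1-q)$, the $q$-Gaussian densities are
\[
p(x)\propto\big(R^2-s(x)\big)_+^{m}\quad(q<1),
\qquad
p(x)\propto\big(1+s(x)/\nu\big)^{m}\quad(q>1,\ \nu=-2m-D>0),
\]
and $q=1$ is the Gaussian. The value of $R>0$ plays no role here. For $q>1$ we have a Student distribution, whose fourth moments are finite exactly when $\nu>4$, that is, $q<1+2/(D+4)$. Passing to the associated law raises the exponent by one, so $\ps\propto p^{2-q}$ and $\pss\propto p^{3-2q}$. For $q\ne1$, the constant in \eqref{eq:main} is $\gamma=1/(2(D+2m+4))$.

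Every term of \eqref{eq:main} is invariant under invertible affine changes of variable. For bounded support we may therefore work on the open unit ball $B$. Set $w(x)=1-\|x\|^2$ and
\[
P_a(dx)=Z_a^{-1}w(x)^{a-1}\mathbf 1_B(x)\,dx\quad(a>0),\qquad N=D+2a,
\]
and let $P_0$ be uniform on the sphere. For $a>0$ we have $\|x\|^2\sim\mathrm{Beta}(D/2,a)$ under $P_a$, so $Z_{a+1}/Z_a=2a/N$. The covariance of $P_a$ is $I/N$, and its first two associated laws are $P_{a+1}$ and $P_{a+2}$. A $q$-Gaussian with $q<1$ is an affine image of $P_a$ with $a=m+1>1$, and then $\gamma=1/(2(N+2))$. By the \emph{extended $q$-Gaussian family} we mean the invertible affine images of $P_a$ for all $a\ge0$, together with the Gaussians and the Student laws with $\nu>4$.

For linear $g$, Stein identities for elliptical densities are due to Landsman and Ne\v{s}lehov\'a \cite{ln} and Landsman, Vanduffel, and Yao \cite{lvy}. The escort formulation, with Bonnet- and Price-type theorems, is in \cite{source}, and the heavy-tailed gradient identities are in \cite{blr}. For nonlinear $g$ and $D=1$, Hoeffding's formula applies to every distribution (see \cite{bdh}) and is closely tied to Stein's method \cite{ers}. In higher dimensions, Arras and Houdr\'e \cite{ah} develop covariance representations based on Dirichlet forms and semigroups. The work closest to ours is that of Bobkov and Duggal \cite{bd}, who represent covariances under the uniform law on a sphere using spherical gradients and Hessians. We use Euclidean gradients and the associated laws, so that \eqref{eq:source} is a special case. We have not found an identity of the form \eqref{eq:main}, or its converse, in the literature.

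\section{A covariance identity for bounded-support $q$-Gaussians}\label{sec:main}

Fix $q<1$ and let $\Omega=\{x:s(x)<R^2\}$. For $1\le r\le\infty$, let $r'$ be the conjugate exponent, and let $\cW_r$ be the set of $f\in W^{1,1}_{\mathrm{loc}}(\Omega)$ with $\|\nabla f\|\in L^r(\ps)$. Laplacians are taken in the sense of distributions on $\Omega$. A \emph{coupling of} a law is a probability measure on pairs $(x,y)$ under which both $x$ and $y$ have that law. The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}[Stein identity for two functions]\label{thm:main}
Let $p$ be a $q$-Gaussian on $\R^D$ with $q<1$ and $D\ge1$. There are symmetric couplings $\pis$ of $\ps$ and $\piss$ of $\pss$ with the following property. For every $1\le r\le\infty$, and all $f\in\cW_r$ and $g\in\cW_{r'}$ with $\Delta_Cf\in L^r(\pss)$ and $\Delta_Cg\in L^{r'}(\pss)$, the covariance exists and
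\[
\Cov_p(f,g)=\E_{\pis}\big[\nabla f(x)^\top C\,\nabla g(y)\big]
-\frac{1}{2(D+2m+4)}\,\E_{\piss}\big[\Delta_Cf(x)\,\Delta_Cg(y)\big].
\]
If $\Delta_Cg=0$, the formula holds without its last term and without any condition on $\Delta_Cf$.
\end{theorem}

Taking $r=1$ and $g(x)=x_i$ gives the $i$th coordinate of \eqref{eq:source}, under the integrability condition $\E_{\ps}\|\nabla f\|<\infty$ of \cite{source}. For $D\ge2$, Theorem~\ref{thm:char} will show that the two marginals and the constant cannot be changed.

\begin{remark}[Regularity]
The hypothesis of almost everywhere differentiability in \cite[Theorem~1]{source} has to be read as weak differentiability. For $f=\mathbf 1\{x_1>\mu_1\}$ the pointwise gradient vanishes almost everywhere, while the left side of \eqref{eq:source} is nonzero.
\end{remark}

The couplings are built from orthogonal polynomials on the ball. Let $\langle\cdot,\cdot\rangle_a$ be the inner product of $L^2(P_a)$, summed over coordinates for vector fields. Let $\cV_n^a$ be the space of polynomials of degree at most $n$ that are orthogonal to all polynomials of degree less than $n$. On polynomials, define
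\[
\cN_ah=nh\quad\text{for }h\in\cV_n^a,
\qquad\qquad
A_ah=a\,x\cdot\nabla h-\tfrac12w\,\Delta h .
\]
For a fixed $a>0$, put $c=(a+1)N$ and
\begin{equation}\label{eq:ops}
Q=c+A_{a+2}+a\,\cN_{a+2},\qquad
K=(1+\cN_{a+1})^{-1},\qquad
L=2(2+\cN_{a+2})^{-1}\,c\,Q^{-1}.
\end{equation}
The proof has an algebraic part and a positivity part, both given in Appendix~\ref{app:ball}.

\begin{lemma}\label{lem:algebra}
Let $a>0$. The operators $Q$ and $L$ preserve each $\cV_n^{a+2}$ and are symmetric and positive definite there. For all polynomials $f,g$, with $K$ acting coordinatewise,
\begin{equation}\label{eq:poly}
\Cov_{P_a}(f,g)=\frac1N\langle\nabla f,K\nabla g\rangle_{a+1}
-\frac{1}{2N^2(N+2)}\langle\Delta f,L\Delta g\rangle_{a+2}.
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:positive}
Let $a>0$. The operators $K$ and $L$ fix constants and preserve nonnegativity on $\overline B$.
\end{lemma}

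Thus $K$ and $L$ are reversible Markov operators, and $\pis,\piss$ are the laws of one stationary step. The main point is the form of $Q$. The algebra dictates this operator, and $c-Q$ turns out to be the sum of a diffusion generator $-A_{a+2}$ and a Poisson semigroup generator $-a\cN_{a+2}$. A maximum principle then shows that $Q^{-1}$ preserves nonnegativity.

The coupling $\pis$ is simple to sample. On the unit ball, draw $x\sim P_{a+1}$, $v\sim P_{a+1/2}$, and $\rho\sim\mathrm{Unif}(0,1)$ independently. Given these, draw $\omega\in(-1,1)$ and form $y$ by
\begin{equation}\label{eq:sample}
\Pr(d\omega)\propto\frac{(1-\omega^2)^{(N-1)/2}\,d\omega}{(1-2\rho\omega+\rho^2)^{(N+2)/2}},
\qquad
y=\omega x+\sqrt{1-\omega^2}\,(I-xx^\top)^{1/2}v .
\end{equation}
Then $(x,y)\sim\pis$, as we check in Appendix~\ref{app:ball}. This is the counterpart of the interpolation in \eqref{eq:gauss}. The matrix square root is a rank-one update of $I$, so forming $y$ takes $O(D)$ operations.

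\section{Heavy-Tailed and Converse Theorems}\label{sec:converse}

We now determine how far the identity extends. The proofs are in Appendix~\ref{app:converse}. We start with $q\ge1$, where the formula stays the same but $\gamma$ changes sign.

\begin{theorem}[Heavy tails]\label{thm:heavy}
Let $p$ be a $q$-Gaussian with $1\le q<1+2/(D+4)$. There are symmetric couplings $\pis$ of $\ps$ and $\piss$ of $\pss$ such that \eqref{eq:main} holds for all $f,g\in C^2(\R^D)$ with bounded Hessians.
\end{theorem}

This case is easier than Theorem~\ref{thm:main}. A Student law is a scale mixture of Gaussians, so we can apply \eqref{eq:gauss} conditionally and Hoeffding's formula to the scale. Bounded-support $q$-Gaussians are not such mixtures.

Next we allow an arbitrary distribution $p$ and arbitrary finite signed measures $\Lambda,M$ on $\R^D\times\R^D$. For $\Sigma\succ0$, call $(\Lambda,M)$ a \emph{$\Sigma$-representation} of $p$ if
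\begin{equation}\label{eq:rep}
\Cov_p(f,g)=\int\nabla f(x)^\top\Sigma\,\nabla g(y)\,d\Lambda+\int\Delta_\Sigma f(x)\,\Delta_\Sigma g(y)\,dM
\end{equation}
for all bounded $C^2$ functions $f,g$ with bounded first and second derivatives.

\begin{theorem}[Characterization]\label{thm:char}
Let $D\ge2$, and let $p$ be a probability measure on $\R^D$ that is not a point mass.
\begin{enumerate}
\item A $\Sigma$-representation exists if and only if $p$ is elliptical with scale $\Sigma$ and has finite fourth moments.
\item In that case, normalize $\Sigma=C$. Then $\Lambda$ can be chosen to be a coupling of $\ps$. In every representation, both marginals of $\Lambda$ equal $\ps$, and both marginals of $M$ are determined by $p$.
\item The marginals of $M$ are a scalar multiple of $\pss$ if and only if $p$ belongs to the extended $q$-Gaussian family.
\end{enumerate}
\end{theorem}

Existence in parts 1 and 2 extends the elliptical Stein identity of \cite{ln,lvy} to two nonlinear functions, and requires no density. It follows from the limiting case $a=0$ of our construction, by mixing over spheres. Part 1 also shows that the range of $q$ in Theorem~\ref{thm:heavy} is optimal for $D\ge2$. For the converse we test \eqref{eq:rep} on complex exponentials. When $M=0$, this recovers the Gaussian characterization of \cite{bgh}.

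\section{Applications}\label{sec:app}

Throughout this section $q<1$, so that $\gamma>0$. The proofs are in Appendix~\ref{app:app}.

\subsection{Covariance and concentration inequalities}

Call $f$ \emph{subharmonic} if $\Delta_Cf\ge0$ on $\Omega$. This includes all convex functions.

\begin{proposition}\label{prop:sub}
Let $1\le r\le\infty$, and let $f\in\cW_r$ and $g\in\cW_{r'}$ be subharmonic.
\begin{enumerate}
\item We have
\begin{equation}\label{eq:holder}
\Cov_p(f,g)\le\big\|C^{1/2}\nabla f\big\|_{L^r(\ps)}\,\big\|C^{1/2}\nabla g\big\|_{L^{r'}(\ps)} .
\end{equation}
\item If $C$ has nonnegative entries, $f$ is nondecreasing in each coordinate, and $g$ is nonincreasing in each coordinate, then $\Cov_p(f,g)\le0$.
\item If $\|C^{1/2}\nabla f\|\le1$ almost everywhere, then $\E_p\,e^{\lambda(f-\E_pf)}\le e^{\lambda^2/2}$ for all $\lambda\ge0$.
\end{enumerate}
\end{proposition}

Linear functions show that the constants in parts 1 and 3 are optimal for every $q$ and $D$. Part 2 is an analogue of Pitt's Gaussian association theorem \cite{pitt}.

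Subharmonicity cannot be dropped from \eqref{eq:holder} when $D\ge2$. On the unit ball, take $r=1$, $f=e^{x_1}$, and $g=x_1-\varepsilon x_2^2$. Theorem~\ref{thm:main} gives
\[
\Cov_{P_a}(f,g)=\frac{\E_{P_{a+1}}e^{x_1}}{N}+\varepsilon\,\frac{\E_{P_{a+2}}e^{x_1}}{N^2(N+2)} .
\]
The right side of \eqref{eq:holder} is $\sqrt{1+4\varepsilon^2}\,\E_{P_{a+1}}[e^{x_1}]/N$, which is smaller for small $\varepsilon>0$.

\subsection{Variance of pathwise gradient estimators}

The $q$-Bonnet theorem \cite[Theorem~2]{source} estimates $\nabla_\mu\E_pf$ by $\widehat G=S^{-1}\sum_{k=1}^S\nabla f(x_k)$, with independent $x_k\sim p$.

\begin{proposition}\label{prop:var}
Let $f\in\cW_2$ with $\Delta_Cf\in L^2(\pss)$, and put $v=\E_{\ps}\nabla f$. Then
\begin{equation}\label{eq:var}
\Var_p(f)\le\tfrac12\,v^\top Cv+\tfrac12\,\E_{\ps}\big[\nabla f^\top C\,\nabla f\big]-\gamma\,\big(\E_{\pss}\Delta_Cf\big)^2,
\end{equation}
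with equality for every polynomial of degree at most two. If $f$ is $C^3$ near $\overline\Omega$ and $\bar H=\E_{\ps}\nabla^2f$, then
\[
S\,\E\big\|\widehat G-\E\widehat G\big\|^2\le
\tfrac12\tr(\bar HC\bar H)+\tfrac12\,\E_{\ps}\tr\big(\nabla^2f\,C\,\nabla^2f\big)-\gamma\,\big\|\E_{\pss}\nabla\Delta_Cf\big\|^2,
\]
with equality for every polynomial of degree at most three.
\end{proposition}

The matrix $\bar H$ is the one appearing in the $q$-Price theorem \cite[Theorem~3]{source}. By Jensen's inequality, \eqref{eq:var} strengthens the sharp weighted Poincar\'e inequality $\Var_p(f)\le\E_{\ps}[\nabla f^\top C\nabla f]$, which follows from \cite[Theorem~2]{nguyen}. A related refinement, exact on the ball for linear functions and harmonic quadratics, appears in \cite[Section~3.1]{steklov}. The Laplacian term makes \eqref{eq:var} exact for all quadratics.

\section{Conclusion}

The $q$-Gaussian Stein identity is the linear case of an exact covariance formula involving the first two escorts. Compared with the Gaussian formula, it has one extra term, a product of Laplacians whose coefficient is negative for bounded support and positive for heavy tails. For $D\ge2$, formulas of this shape exist precisely for elliptical laws with finite fourth moments. We have shown that the marginals of the two couplings are forced. It remains open whether $\piss$ can be chosen to have a sampler as simple as \eqref{eq:sample}.

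\begin{thebibliography}{99}
\bibitem{ah} B.~Arras and C.~Houdr\'e. Covariance representations, $L^p$-Poincar\'e inequalities, Stein's kernels and high dimensional CLTs. arXiv:2204.01088, 2022.
\bibitem{bdh} S.~G. Bobkov and D.~Duggal. H\"offding's kernels and periodic covariance representations. \emph{J. Math. Sci.}, 286(2), 2024.
\bibitem{bd} S.~G. Bobkov and D.~Duggal. Spherical covariance representations. \emph{Pure Appl. Funct. Anal.}, 10:239--283, 2025.
\bibitem{bgh} S.~G. Bobkov, F.~G\"otze, and C.~Houdr\'e. On Gaussian and Bernoulli covariance representations. \emph{Bernoulli}, 7(3):439--451, 2001.
\bibitem{ers} M.~Ernst, G.~Reinert, and Y.~Swan. First-order covariance inequalities via Stein's method. \emph{Bernoulli}, 26(3):2051--2081, 2020.
\bibitem{fang} K.-T. Fang, S.~Kotz, and K.~W. Ng. \emph{Symmetric Multivariate and Related Distributions}. Chapman and Hall, 1990.
\bibitem{hpa} C.~Houdr\'e and V.~P\'erez-Abreu. Covariance identities and inequalities for functionals on Wiener and Poisson spaces. \emph{Ann. Probab.}, 23:400--419, 1995.
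\bibitem{ln} Z.~Landsman and J.~Ne\v{s}lehov\'a. Stein's lemma for elliptical random vectors. \emph{J. Multivariate Anal.}, 99:912--927, 2008.
\bibitem{lvy} Z.~Landsman, S.~Vanduffel, and J.~Yao. A note on Stein's lemma for multivariate elliptical distributions. \emph{J. Statist. Plann. Inference}, 143:2016--2022, 2013.
\bibitem{nguyen} V.~H. Nguyen. Dimensional variance inequalities of Brascamp--Lieb type and a local approach to dimensional Pr\'ekopa's theorem. arXiv:1302.4589, 2013.
\bibitem{pitt} L.~D. Pitt. Positively correlated normal variables are associated. \emph{Ann. Probab.}, 10:496--499, 1982.
\bibitem{steklov} \emph{Sharp Steklov bounds and quantitative rigidity of convex domains}. Preprint, arXiv:2612.27131, 2026.
\bibitem{blr} S.~Sklaviadis, W.~Lin, A.~Martins, M.~Figueiredo, T.~M\"ollenhoff, and M.~E. Khan. The Bayesian learning rule beyond KL geometry. arXiv:2610.31308, 2026.
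\bibitem{source} S.~Sklaviadis, T.~M\"ollenhoff, A.~F.~T. Martins, M.~A.~T. Figueiredo, and M.~E. Khan. A Stein identity for $q$-Gaussians with bounded support. arXiv:2603.03673, 2026.
\bibitem{stein} C.~Stein. Estimation of the mean of a multivariate normal distribution. \emph{Ann. Statist.}, 9:1135--1151, 1981.
\bibitem{xu99} Y.~Xu. Summability of Fourier orthogonal series for Jacobi weight on a ball in $\R^d$. \emph{Trans. Amer. Math. Soc.}, 351:2439--2458, 1999.
\bibitem{xu05} Y.~Xu. Generalized translation operator and approximation in several variables. \emph{J. Comput. Appl. Math.}, 178:489--512, 2005.
\end{thebibliography}

\appendix

\section{Operators on the ball}\label{app:ball}

\begin{proof}[Proof of Lemma~\ref{lem:algebra}]
\textbf{Integration by parts.} Define
\[
\delta_i^ah=-w^{1-a}\partial_i(w^ah)=2a\,x_ih-w\,\partial_ih .
\]
Since $w^a$ vanishes on the sphere and $Z_a/Z_{a+1}=N/(2a)$, all polynomials $f,h$ satisfy
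\begin{equation}\label{eq:ibp}
\langle\partial_if,h\rangle_{a+1}=\frac{N}{2a}\,\langle f,\delta_i^ah\rangle_a .
\end{equation}
The operator $\partial_i$ lowers degrees, and $\delta_i^a$ raises them by at most one. Hence \eqref{eq:ibp} gives
\begin{equation}\label{eq:ladder}
\partial_i\cV_n^a\subset\cV_{n-1}^{a+1},\qquad \delta_i^a\cV_{n-1}^{a+1}\subset\cV_n^a,
\end{equation}
where spaces of negative degree are $\{0\}$. Since $A_a=\frac12\sum_i\delta_i^a\partial_i$, the operator $A_a$ preserves $\cV_n^a$, and
\begin{equation}\label{eq:dirichlet}
\langle f,A_ag\rangle_a=\frac aN\,\langle\nabla f,\nabla g\rangle_{a+1}.
\end{equation}
In particular, $A_a$ is symmetric and positive semidefinite. The same holds for $A_{a+2}$ in $L^2(P_{a+2})$. As $\cN_{a+2}$ is a nonnegative scalar on each $\cV_n^{a+2}$, the assertions about $Q$ and $L$ follow.

Next, let $J=\sum_i\delta_i^a\delta_i^{a+1}$. Explicitly,
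\begin{equation}\label{eq:J}
Jh=w^{1-a}\Delta(w^{a+1}h)
=w^2\Delta h-4(a+1)w\,x\cdot\nabla h-2(a+1)Dw\,h+4a(a+1)\|x\|^2h .
\end{equation}
By \eqref{eq:ladder}, $\Delta\cV_n^a\subset\cV_{n-2}^{a+2}$ and $J\cV_{n-2}^{a+2}\subset\cV_n^a$. Using \eqref{eq:ibp} with parameters $a+1$ and $a$ gives
\begin{equation}\label{eq:ibp2}
\langle\Delta f,h\rangle_{a+2}=\frac{N(N+2)}{4a(a+1)}\,\langle f,Jh\rangle_a .
\end{equation}

\medskip\noindent\textbf{Comparison of leading terms.} Write $[h]_n$ for the homogeneous part of degree $n$ of a polynomial $h$. An element of $\cV_n^a$ is determined by this part, because an element with $[h]_n=0$ is orthogonal to itself. For $h\in\cV_k^{a+2}$ with $H=[h]_k$, Euler's relation $x\cdot\nabla H=kH$ and the formulas \eqref{eq:ops} and \eqref{eq:J} give
\begin{align*}
[Qh]_k&=\tfrac12\|x\|^2\Delta H+2(a+1)kH+(a+1)NH,\\
[Jh]_{k+2}&=\|x\|^4\Delta H+4(a+1)k\|x\|^2H+2(a+1)(D+2a)\|x\|^2H .
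\end{align*}
Thus $[Jh]_{k+2}=2\|x\|^2[Qh]_k$. Now let $g\in\cV_n^a$ with $n\ge2$, and take $h=Q^{-1}\Delta g\in\cV_{n-2}^{a+2}$. We find
\[
[JQ^{-1}\Delta g]_n=2\|x\|^2\Delta[g]_n,
\qquad\text{while}\qquad
[(A_a-an)g]_n=\tfrac12\|x\|^2\Delta[g]_n .
\]
Both $JQ^{-1}\Delta g$ and $(A_a-an)g$ lie in $\cV_n^a$. Therefore
\begin{equation}\label{eq:factor}
JQ^{-1}\Delta g=4(A_a-an)g,\qquad g\in\cV_n^a .
\end{equation}
This also holds for $n\le1$, where both sides vanish.

\medskip\noindent\textbf{The covariance.} Let $f$ be any polynomial and let $g\in\cV_n^a$ with $n\ge1$. By \eqref{eq:ibp2}, \eqref{eq:factor}, and \eqref{eq:dirichlet},
\[
\langle\Delta f,cQ^{-1}\Delta g\rangle_{a+2}
=\frac{N^2(N+2)}{a}\,\langle f,(A_a-an)g\rangle_a
=N^2(N+2)\Big(\frac1N\langle\nabla f,\nabla g\rangle_{a+1}-n\langle f,g\rangle_a\Big).
\]
Here $\langle f,g\rangle_a=\Cov_{P_a}(f,g)$, and \eqref{eq:ladder} gives $K\nabla g=\nabla g/n$ and $L\Delta g=(2/n)\,cQ^{-1}\Delta g$. Dividing by $nN^2(N+2)$ yields \eqref{eq:poly} for this $g$. For constant $g$, both sides of \eqref{eq:poly} are zero. Linearity in $g$ completes the proof.
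\end{proof}

\paragraph{The Poisson kernel.} We use Xu's formula \cite{xu99}, which for $D=1$ is Gegenbauer's product formula. Let $b>1/2$ and $\lambda=b+D/2-1$, and let $t$ have density proportional to $(1-t^2)^{b-3/2}$ on $(-1,1)$. The kernel, with respect to $P_b$, of the orthogonal projection onto $\cV_n^b$ is
\[
\frac{n+\lambda}{\lambda}\,\E_t\big[C_n^\lambda(\omega)\big],\qquad \omega=x\cdot y+t\sqrt{w(x)w(y)}\in[-1,1],
\]
where $C_n^\lambda$ is the Gegenbauer polynomial. For $0\le\rho<1$, we have the classical expansion
\[
\sum_{n\ge0}\frac{n+\lambda}{\lambda}C_n^\lambda(\omega)\rho^n=\frac{1-\rho^2}{(1-2\rho\omega+\rho^2)^{\lambda+1}},
\]
uniformly in $\omega\in[-1,1]$. So the operator $T_\rho^b$ that multiplies $\cV_n^b$ by $\rho^n$ is given on $\overline B$ by
\begin{equation}\label{eq:poisson}
T_\rho^bh(x)=\int h(y)\,\E_t\bigg[\frac{1-\rho^2}{(1-2\rho\omega+\rho^2)^{b+D/2}}\bigg]P_b(dy).
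\end{equation}
It fixes constants and preserves nonnegativity.

\begin{proof}[Proof of Lemma~\ref{lem:positive}]
Comparing eigenvalues shows that
\[
K=\int_0^1T_\rho^{a+1}\,d\rho,\qquad 2(2+\cN_{a+2})^{-1}=\int_0^1 2\rho\,T_\rho^{a+2}\,d\rho .
\]
Both operators therefore have the required properties, and it remains to treat $cQ^{-1}$. It fixes constants since $Q1=c$. Let $h$ be a polynomial that is nonnegative on $\overline B$, let $F=Q^{-1}h$, and let $x_0$ minimize the polynomial $F$ over $\overline B$.

If $x_0\in B$, then $\nabla F(x_0)=0$ and $\Delta F(x_0)\ge0$. If $\|x_0\|=1$, then $w(x_0)=0$ and $x_0\cdot\nabla F(x_0)\le0$. In either case $A_{a+2}F(x_0)\le0$. Moreover, \eqref{eq:poisson} gives $T_\rho^{a+2}F(x_0)\ge F(x_0)$, so
\[
\cN_{a+2}F(x_0)=\lim_{\rho\uparrow1}\frac{F(x_0)-T_\rho^{a+2}F(x_0)}{1-\rho}\le0 .
\]
Hence $cF(x_0)=h(x_0)-A_{a+2}F(x_0)-a\,\cN_{a+2}F(x_0)\ge0$, and $F\ge0$ on $\overline B$.
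\end{proof}

\paragraph{Verification of the sampler.} We show that $Kh(x)=\E[h(y)\mid x]$ for $y$ as in \eqref{eq:sample}. The change of variables is the one behind Xu's generalized translation on the ball \cite{xu05}. Take $b=a+1$ in \eqref{eq:poisson}, and set $\hat x=(x,\sqrt{w(x)})$ and $\hat y=(y,t\sqrt{w(y)})$. Then $\hat x$ is a unit vector and $\omega=\hat x\cdot\hat y$.

For independent $y\sim P_b$ and $t$, the vector $\hat y$ has density proportional to $(1-\|\hat y\|^2)^{b-3/2}$ on the unit ball of $\R^{D+1}$. Write $\hat y=\omega\hat x+\sqrt{1-\omega^2}\,\hat v$ with $\hat v\perp\hat x$. Then $\omega$ and $\hat v$ are independent, $\omega$ has density proportional to $(1-\omega^2)^{(N-1)/2}$, and $\hat v$ has law $P_{a+1/2}$ in $\hat x^\perp\cong\R^D$. The projection of $\hat x^\perp$ onto the first $D$ coordinates is a linear map $\Pi$ with $\Pi\Pi^\top=I-xx^\top$. By orthogonal invariance, $\Pi\hat v$ has the law of $(I-xx^\top)^{1/2}v$. The weight in \eqref{eq:poisson} changes only the law of $\omega$, into the one in \eqref{eq:sample}. Averaging over $\rho$ gives $K$.

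\section{Proof of the bounded-support identity}\label{app:main}

We first treat smooth functions. The full range $a\ge0$ will be needed for Theorem~\ref{thm:char}.

\begin{lemma}\label{lem:smooth}
For each $a\ge0$ there are symmetric couplings $\pis$ of $P_{a+1}$ and $\piss$ of $P_{a+2}$ such that, for all $f,g$ that are $C^2$ near $\overline B$,
\begin{equation}\label{eq:ball}
\Cov_{P_a}(f,g)=\frac1N\,\E_{\pis}[\nabla f(x)\cdot\nabla g(y)]-\frac1{2N^2(N+2)}\,\E_{\piss}[\Delta f(x)\,\Delta g(y)].
\end{equation}
\end{lemma}

\begin{proof}
Let $a>0$. By Lemma~\ref{lem:positive}, $K$ and $L$ are contractions for the supremum norm on $\overline B$. They extend to $C(\overline B)$, and by the Riesz representation theorem they are given by Markov kernels. Put
\[
\pis(dx,dy)=P_{a+1}(dx)K(x,dy),\qquad \piss(dx,dy)=P_{a+2}(dx)L(x,dy).
\]
These measures are symmetric because $K$ and $L$ are symmetric on polynomials. Hence they have the stated marginals. For polynomials, \eqref{eq:ball} is \eqref{eq:poly}. The general case follows by approximating $f$ and $g$ by polynomials, uniformly on $\overline B$ together with two derivatives.

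As $a\downarrow0$, we have $P_{a+j}\to P_j$ weakly for $j=0,1,2$. Since $\overline B\times\overline B$ is compact, both couplings converge weakly along some sequence $a\downarrow0$. The limits are symmetric couplings of $P_1$ and $P_2$. All integrands in \eqref{eq:ball} are continuous, so the identity holds at $a=0$.
\end{proof}

\begin{lemma}[Approximation]\label{lem:approx}
Let $a\ge1$, $1\le r\le\infty$, and $f\in W^{1,1}_{\mathrm{loc}}(B)$ with $\nabla f\in L^r(P_{a+1})$. Then $f\in L^r(P_a)$, and there are functions $f_j$, smooth near $\overline B$, with the following properties.
\begin{enumerate}
\item $f_j\to f$ in $L^r(P_a)$ and $\nabla f_j\to\nabla f$ in $L^r(P_{a+1})$.
\item If $\Delta f\in L^r(P_{a+2})$, then $\Delta f_j\to\Delta f$ in that space.
\item If $\Delta f\ge0$, or $\Delta f=0$, the same is true of each $f_j$.
\end{enumerate}
For $r=\infty$, convergence here means convergence almost everywhere, with supremum norms at most that of the limit.
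\end{lemma}

\begin{proof}
If $r=\infty$, then $f$ is Lipschitz and hence bounded. Let $r<\infty$. The Poincar\'e inequality on smaller balls gives $f\in W^{1,r}_{\mathrm{loc}}(B)$. Absolute continuity along almost every ray gives
\[
|f(x)|\le|f(x/2)|+\int_{1/2}^1\|\nabla f(tx)\|\,dt\qquad\text{for almost every }x .
\]
The first term is in $L^r(P_a)$ because $P_a$ has a bounded density. For the second, let $U$ have density $Nt^{N-1}$ on $(0,1)$, independently of $x\sim P_a$. The product of independent $\mathrm{Beta}(D/2,a)$ and $\mathrm{Beta}(D/2+a,1)$ variables is $\mathrm{Beta}(D/2,a+1)$, so
\begin{equation}\label{eq:shrink}
Ux\sim P_{a+1}.
\end{equation}
By Jensen's inequality, the $r$th moment of the second term is at most
\[
\int_{1/2}^1\E_{P_a}\|\nabla f(tx)\|^r\,dt\le\frac{2^{N-1}}{N}\,\E_{P_{a+1}}\|\nabla f\|^r<\infty .
\]

For $b\ge1$ the density of $P_b$ is radially nonincreasing. Thus $\|h(t\,\cdot)\|_{L^r(P_b)}\le t^{-D/r}\|h\|_{L^r(P_b)}$ for $0<t<1$. By density of $C_c(B)$, it follows that $h(t\,\cdot)\to h$ in $L^r(P_b)$ as $t\uparrow1$. Apply this to $f$, to $\nabla f$, and when appropriate to $\Delta f$. For $t_j\uparrow1$, the functions $f(t_j\,\cdot)$ then have properties 1--3 and are defined near $\overline B$. Mollifying each at a sufficiently small scale preserves these properties, since the weights are bounded.

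For $r=\infty$, use the construction for $r=1$ and pass to an almost everywhere convergent subsequence. Neither the dilation nor the mollification increases the supremum norms in question.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By affine invariance, assume $p=P_a$ with $a=m+1>1$. Then $C=I/N$ and $N+2=D+2m+4$, so the claim is \eqref{eq:ball}. Lemma~\ref{lem:approx} gives $f\in L^r(p)$ and $g\in L^{r'}(p)$, so the covariance exists. Apply Lemma~\ref{lem:smooth} to the approximations $f_j,g_j$.

The marginals of $\pis$ and $\piss$ are $P_{a+1}$ and $P_{a+2}$. For $1<r<\infty$, each term therefore converges by H\"older's inequality. For $r\in\{1,\infty\}$, one factor in each product converges in $L^1$ and the other converges boundedly almost surely, so dominated convergence gives the same conclusion. If $\Delta g=0$, then $\Delta g_j=0$. The last term then vanishes for every $j$, and convergence of $\Delta f_j$ is not needed.
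\end{proof}

\section{Proofs of the heavy-tailed and converse theorems}\label{app:converse}

We use Hoeffding's formula in the following form (see \cite{bdh}). If $V\ge0$ has finite variance and $F,G$ are Lipschitz on $[0,\infty)$, then
\begin{equation}\label{eq:hoeff}
\Cov(F(V),G(V))=\int_0^\infty\!\!\int_0^\infty F'(v)G'(v')H_V(v,v')\,dv\,dv',
\end{equation}
where $H_V(v,v')=\Cov(\mathbf 1\{V>v\},\mathbf 1\{V>v'\})$. The kernel $H_V$ is symmetric and nonnegative, and its integral is $\Var V$.

\subsection{Heavy tails}

\begin{proof}[Proof of Theorem~\ref{thm:heavy}]
For $q=1$ we have $\gamma=0$, and the claim is \eqref{eq:gauss}. Let $q>1$, $\mu=0$, and $\Sigma=I$. Then $p$ is the law of $\sqrt V z$, where $z$ is standard Gaussian and $V$ is independent with density $h(v)\propto v^{-\nu/2-1}e^{-\nu/(2v)}$. We have
\[
C=(\E V)I,\qquad \E V=\frac{\nu}{\nu-2},\qquad \frac{\Var V}{(\E V)^2}=\frac2{\nu-4}.
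\]
If we reweight the law of $V$ by $v^k$, for $k=1,2$, the density of $\sqrt Vz$ becomes proportional to
\[
\int_0^\infty v^{k-(\nu+D)/2-1}e^{-(\nu+\|x\|^2)/(2v)}\,dv\ \propto\ (\nu+\|x\|^2)^{m+k}.
\]
These are $\ps$ and $\pss$.

Put $F(v)=\E f(\sqrt vz)$ and $G(v)=\E g(\sqrt vz)$. Then
\[
\Cov_p(f,g)=\E[\Cov(f,g\mid V)]+\Cov(F(V),G(V)).
\]
All terms are finite since $f,g$ grow at most quadratically and $\E V^2<\infty$. Let $(z,\tilde z)$ be the standard Gaussian pair in \eqref{eq:gauss}. The first term equals $\E[V\,\nabla f(\sqrt Vz)\cdot\nabla g(\sqrt V\tilde z)]$. This is the first term of \eqref{eq:main}, with $\pis$ the law of $(\sqrt Vz,\sqrt V\tilde z)$ after reweighting by $V$.

For the second term, the heat equation gives $F'(v)=\frac12\E\Delta f(\sqrt vz)$, which is bounded, and likewise for $G$. Draw $(V_1,V_2)$ with density $H_V/\Var V$, and let $\piss$ be the law of $(\sqrt{V_1}z_1,\sqrt{V_2}z_2)$ for independent standard Gaussians $z_1,z_2$. By \eqref{eq:hoeff},
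\[
\Cov(F(V),G(V))=\frac{\Var V}4\,\E_{\piss}[\Delta f(x)\Delta g(y)]
=\frac1{2(\nu-4)}\,\E_{\piss}[\Delta_Cf(x)\Delta_Cg(y)].
\]
The coefficient is $-\gamma$, because $D+2m+4=4-\nu$. Finally, $(v^2h)'=-(\nu/2-1)(v-\E V)h$, so
\[
\int_0^\infty H_V(v,v')\,dv'=\int_v^\infty(t-\E V)h(t)\,dt=\frac{v^2h(v)}{\nu/2-1}.
\]
Thus $V_1$ and $V_2$ have the $v^2$-reweighted law, and $\piss$ is a coupling of $\pss$.
\end{proof}

\subsection{Characterization}

With $u,u^\star$ as in Section~\ref{sec:background}, the divergence theorem reads
\begin{equation}\label{eq:div}
\E[u\,h(u)]=\tfrac1D\,\E[\nabla h(u^\star)],\qquad h\in C^1(\overline B).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
\textbf{Existence.} Let $p$ be elliptical with finite fourth moments. Multiplying $\Sigma$ by a positive scalar only rescales $\Lambda$ and $M$. By affine invariance, we may therefore assume that $x=\sqrt\xi\,u$ and $\Sigma=C=I$, so that $\E\xi=D$ and $\E\xi^2<\infty$.

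Let $(x_1,y_1)$ and $(x_2,y_2)$ be drawn from the two couplings of Lemma~\ref{lem:smooth} with $a=0$, independently of $\xi$. Applying that lemma to $f(\sqrt\xi\,\cdot)$ and $g(\sqrt\xi\,\cdot)$ gives
\[
\E[\Cov(f,g\mid\xi)]
=\E\Big[\frac\xi D\,\nabla f(\sqrt\xi x_1)\cdot\nabla g(\sqrt\xi y_1)\Big]
-\E\Big[\frac{\xi^2\,\Delta f(\sqrt\xi x_2)\,\Delta g(\sqrt\xi y_2)}{2D^2(D+2)}\Big].
\]
Both $x_1$ and $y_1$ are uniform in the ball. By \eqref{eq:assoc}, the first term is an integral against a coupling $\Lambda$ of $\ps$. The second is an integral of $\Delta f(x)\Delta g(y)$ against a finite negative measure.

It remains to add $\Cov(F(\xi),G(\xi))$, where $F(v)=\E f(\sqrt vu)$ and $G(v)=\E g(\sqrt vu)$. By \eqref{eq:div}, $F'(v)=\E[\Delta f(\sqrt vu^\star)]/(2D)$, and likewise for $G$. By \eqref{eq:hoeff}, this covariance is the integral of $\Delta f(x)\Delta g(y)$ against a positive measure of mass $\Var(\xi)/(4D^2)$ that does not depend on $f,g$. We take $M$ to be the sum of the last two measures.

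\medskip\noindent\textbf{A representation forces ellipticity.} Suppose \eqref{eq:rep} holds. After a linear change of variables, $\Sigma=I$. Let $\varphi$ be the characteristic function of $p$. Write $\widehat\Lambda(t,t')=\int e^{i(t\cdot x+t'\cdot y)}d\Lambda$, and define $\widehat M$ in the same way. These two functions are bounded and continuous. Extending \eqref{eq:rep} bilinearly to complex functions, we get
\begin{equation}\label{eq:fourier}
\varphi(t+t')-\varphi(t)\varphi(t')=-(t\cdot t')\,\widehat\Lambda(t,t')+\|t\|^2\|t'\|^2\,\widehat M(t,t').
\end{equation}
By Fatou's lemma, a law whose characteristic function is $1+O(\|t\|^2)$ near zero has finite second moments. Taking $t'=-t$ gives $|\varphi(t)|^2=1+O(\|t\|^2)$. So the symmetrization of $p$, and hence $p$, has finite second moments. Translate $p$, $\Lambda$, and $M$ so that $p$ has mean zero. Differentiating \eqref{eq:fourier} at $t'=0$ gives
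\begin{equation}\label{eq:radial}
\nabla\varphi(t)=-t\,\widehat\Lambda(t,0).
\end{equation}
Spheres are connected because $D\ge2$, so $\varphi$ is constant on each sphere centered at zero. Thus $p$ is orthogonally invariant, and it is the law of $\sqrt\xi\,u$ for some independent $\xi\ge0$. Since $p$ is not a point mass, we can rescale $x$, $\Lambda$, and $M$ so that $\Sigma=C=I$.

\medskip\noindent\textbf{Marginals and fourth moments.} By \eqref{eq:div} and \eqref{eq:assoc}, $\nabla\varphi(t)=-t\,\varphi^\star(t)$, where $\varphi^\star$ is the characteristic function of $\ps$. Comparing with \eqref{eq:radial} shows that the first marginal of $\Lambda$ is $\ps$. Write $\varphi(t)=\psi(\|t\|^2/2)$. Then $\psi\in C^1[0,\infty)$ and $\psi'(\|t\|^2/2)=-\varphi^\star(t)$. In particular, $\psi'(0)=-1$.

Take $t'\perp t$ in \eqref{eq:fourier}, and put $\alpha=\|t\|^2/2$ and $\beta=\|t'\|^2/2$. This gives $\psi(\alpha+\beta)-\psi(\alpha)\psi(\beta)=4\alpha\beta\,\widehat M(t,t')$. Dividing by $\beta$ and letting $t'\to0$, we obtain
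\begin{equation}\label{eq:marg}
\varphi(t)-\varphi^\star(t)=\psi(\alpha)+\psi'(\alpha)=4\alpha\,\widehat M(t,0).
\end{equation}
So $p$ determines the first marginal of $M$. Exchanging $t$ and $t'$ gives the same second marginals for $\Lambda$ and $M$. Equation \eqref{eq:marg} also gives $\varphi^\star(t)=1+O(\|t\|^2)$. Hence $\ps$ has finite second moments, which means $\E\xi^2<\infty$. This completes parts 1 and 2.

\medskip\noindent\textbf{The second associated law.} If $p$ is in the extended $q$-Gaussian family, Lemma~\ref{lem:smooth} or Theorem~\ref{thm:heavy} gives a representation in which the marginals of $M$ are a multiple of $\pss$. By part 2, this is then true of every representation.

Conversely, assume that the marginals of $M$ are $\kappa\pss$. By \eqref{eq:assoc}, the covariance of $\ps$ is $\tau I$, where
\[
\tau=\frac{\E\xi^2}{D(D+2)}\ge\frac{D}{D+2}.
\]
Applying \eqref{eq:div} to $\ps$ shows that $\psi\in C^2[0,\infty)$ and $\psi''(\|t\|^2/2)=\tau\varphi^{\star\star}(t)$, where $\varphi^{\star\star}$ is the characteristic function of $\pss$. Dividing \eqref{eq:marg} by $\alpha$ and letting $\alpha\downarrow0$ gives $4\kappa=\tau-1$. Thus \eqref{eq:marg} becomes
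\begin{equation}\label{eq:ode}
\theta\alpha\,\psi''(\alpha)=\psi'(\alpha)+\psi(\alpha),\qquad \theta=1-1/\tau\ge-2/D\ge-1 .
\end{equation}
Every value $\tau\ge D/(D+2)$ is attained in the extended family with covariance $I$. Indeed, the rescaled $P_a$ has $\tau=N/(N+2)$ with $N\ge D$, the Gaussian has $\tau=1$, and the Student law has $\tau=(\nu-2)/(\nu-4)$ with $\nu>4$. Let $\tilde\psi$ correspond to the centered member with the same $\tau$ as $p$. By the direction already proved, $\tilde\psi$ also solves \eqref{eq:ode}. So $\chi=\psi-\tilde\psi$ is a bounded $C^2$ solution on $[0,\infty)$ with $\chi(0)=0$.

If $\theta\le0$, the function $\chi^2-\theta\alpha(\chi')^2$ is nonnegative and vanishes at zero. By \eqref{eq:ode}, its derivative is $-(\theta+2)(\chi')^2\le0$. Hence $\chi=0$.

If $\theta>0$ and $\chi\not\equiv0$, then after a change of sign there is $\alpha_1>0$ with $\chi(\alpha_1)>0$ and $\chi'(\alpha_1)>0$. By \eqref{eq:ode}, $\chi''>0$ as long as $\chi$ and $\chi'$ are positive. So $\chi'\ge\chi'(\alpha_1)$ on $[\alpha_1,\infty)$, which contradicts boundedness. In both cases $\psi=\tilde\psi$, and part 3 follows.
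\end{proof}

\section{Proofs of the inequalities}\label{app:app}

\begin{proof}[Proof of Proposition~\ref{prop:sub}]
Apply Theorem~\ref{thm:main} to the smooth subharmonic approximations of Lemma~\ref{lem:approx}, transported to $\Omega$. Since $\piss$ is positive and $\gamma>0$, discarding the last term gives an upper bound. Passing to the limit as in the proof of Theorem~\ref{thm:main}, we get
\[
\Cov_p(f,g)\le\E_{\pis}[\nabla f(x)^\top C\,\nabla g(y)].
\]
H\"older's inequality gives part 1. Under the assumptions of part 2, the integrand is nonpositive.

For part 3 we follow the Gaussian argument of \cite{bgh}. By affine invariance and Lemma~\ref{lem:approx}, assume that $p=P_a$, that $f$ is smooth near $\overline B$, and that $\E_pf=0$. For $\lambda\ge0$ the function $e^{\lambda f}$ is subharmonic, so its spherical means are nondecreasing in the radius. By \eqref{eq:shrink}, $\E_{\ps}e^{\lambda f}\le\E_pe^{\lambda f}$. Part 1 with $r=\infty$ now gives
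\[
\frac{d}{d\lambda}\E_pe^{\lambda f}=\Cov_p(f,e^{\lambda f})\le\lambda\,\E_{\ps}e^{\lambda f}\le\lambda\,\E_pe^{\lambda f}.
\]
Integrating from $\lambda=0$ proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
By affine invariance and the approximations in Appendix~\ref{app:main}, it suffices to prove \eqref{eq:var} for $p=P_a$ and polynomial $f$. The operator $K$ has eigenvalue $1$ on constants and eigenvalue $1/(n+1)\le1/2$ on $\cV_n^{a+1}$ for $n\ge1$. Hence
\[
\langle h,Kh\rangle_{a+1}\le\tfrac12(\E_{P_{a+1}}h)^2+\tfrac12\E_{P_{a+1}}h^2,
\]
with equality for affine $h$. The operator $L$ fixes constants and is positive definite on each of the mutually orthogonal spaces $\cV_n^{a+2}$. Hence $\langle h,Lh\rangle_{a+2}\ge(\E_{P_{a+2}}h)^2$, with equality for constant $h$.

Insert the first bound with $h=\partial_if$, and the second with $h=\Delta f$, into \eqref{eq:poly} with $g=f$. This proves \eqref{eq:var} and its equality case. Finally, $S\,\E\|\widehat G-\E\widehat G\|^2=\sum_i\Var_p(\partial_if)$, so applying \eqref{eq:var} to each $\partial_if$ gives the second claim.
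\end{proof}

\end{document}
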